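# Third Order Extrapolation of the Generalized Trapezoidal Rule without Finite Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized trapezoidal rule integrates initial value problems whose right hand side is composed of smooth elementary functions and the absolute value. Its Richardson extrapolation has been analyzed under the hypothesis of finite transition, meaning that the trajectory meets the kinks only finitely often. We show that this hypothesis can be dropped. If the smooth elementary functions are of class $C^{2,1}$ and every step is extrapolated, the method converges with order three on arbitrary meshes, uniformly over all trajectories in a compact set. The proof rests on a regularity theorem: for elementary functions of class $C^{r,1}$, the right Peano derivatives of a solution up to order $r+1$ have bounded variation, even if the solution switches infinitely often. The same theory yields order $p+1$ for extrapolated piecewise polynomial Taylor methods of order $p\le r$. In contrast, if the secant linearization is replaced by the tangent linearization, or if only the final results are extrapolated, a single contact with a kink can reduce the order to $2+2/m$ for any even $m\ge4$.

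**Keywords** Algorithmic Differentiation, Piecewise Linearization, Trapezoidal Rule, Richardson Extrapolation, Zeno Behavior, Bounded Variation

## 1 Introduction

Computer models that call abs, min or max are typically Lipschitz continuous but not differentiable. We consider the initial value problem

$$\dot x(t)=F(x(t)),\qquad x(0)=x_0,\qquad 0\le t\le T, \tag{1}$$

for a right hand side of this kind. The generalized trapezoidal rule of [Gri13] integrates a piecewise linear secant model of $F$ along each step. Griewank, Hasenfelder, Radons and Streubel [GHRS17] showed that its local error is $\mathcal O(h^3)$ even on a kink.

Their account of the global error depends on *finite transition*, the requirement that the trajectory meet the nondifferentiabilities of $F$ only finitely often. With this hypothesis they obtain order three for the extrapolated rule by counting the steps that contain a kink. Without it they state order two for the generalized rule and order one for the classical rule.

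Finite transition is hard to verify in advance. It fails when a trajectory runs along a kink. It can also fail through infinitely many crossings, as in $\dot s=1$, $\dot w=|\varphi(s)|$ with the $C^\infty$ function $\varphi(s)=e^{-1/s^2}\sin(1/s)$. Even where it holds, the numerical model may see a kink on a growing number of steps near a single tangential contact. We therefore ask how much accuracy the kinks cost when nothing is assumed about the trajectory.

Our approach is to weight the steps near kinks instead of counting them. The extra error of such a step is controlled by a derivative of the switching function along the trajectory, and these derivatives turn out to be **summable**. For elementary functions of class $C^{r,1}$ we obtain the following results.

- The right Peano derivatives of every solution have bounded variation up to order $r+1$ (Theorem 3.4). In particular the classical trapezoidal rule never drops to order one, already for $r=1$.
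- For $r\ge2$ the generalized trapezoidal rule, extrapolated in every step, has order three along every trajectory (Theorem 4.5). For piecewise polynomial Taylor methods of order $p\le r$, extrapolation likewise gives order $p+1$ (Theorem 6.1).
- Both the secant mode and the stepwise extrapolation are needed. If either is given up, no order above two holds in general, even with finite transition (Proposition 7.1).

For analytic elementary functions, Khan and Barton [KB15] proved that each absolute value switches only finitely often in finite time; see also [Sus82]. Theorem 3.4 can be seen as a substitute for such results when the data are merely smooth. Its bound on the variation of the second derivative also follows from the theory of differences of convex functions [Har59, VZ89]. To our knowledge the bounds for higher derivatives, on which extrapolation depends, are new. Summing local errors against a total variation is a classical technique, see [SP88]. The piecewise polynomial expansions of Section 6 are due to Streubel, Tischendorf and Griewank [STG20, GST21].

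### Content and Structure

Section 2 recalls the piecewise linear models and the integration rules. The regularity theorem is proved in Section 3 and the convergence results in Section 4. Section 5 identifies the leading term of the global error, and Section 6 treats higher orders. Section 7 gives examples that show the limits of extrapolation. Some final remarks close the article.

## 2 Piecewise Linear Model

We write $C^{r,1}$ for the functions whose derivatives of order $r$ exist and are locally Lipschitz continuous, and $\|\cdot\|$ for the infinity norm.

**Definition 2.1.** A function $f$ is a **continuous selection** of $g_1,\dots,g_m$ if it is continuous and agrees at every point with at least one $g_i$.

An *evaluation procedure* for $F:D\subseteq\mathbb R^n\to\mathbb R^n$, with $D$ open, is a finite list of variables. It starts with the components of $x$ and contains those of $F(x)$. Every further variable $v$ is computed from earlier ones $u,w$ by one of the instructions

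$$v=\alpha u+\beta w+\gamma,\qquad v=\varphi(u),\qquad v=|u|.$$

Products are covered by $4uw=(u+w)^2-(u-w)^2$, which does not change the piecewise linearizations [GSL+17, Sec. 2]. We call $F$ *composite piecewise $C^{r,1}$*, where $r\ge1$, if every $\varphi$ is $C^{r,1}$ on an open set containing its arguments. The case $r=1$ is the class considered in [GHRS17]. The arguments of the absolute values are the *switching variables*.

We fix $T>0$ and a compact set $K\subset D$, and consider all solutions $x:[0,T]\to K$. **Constants may depend on the procedure, on $K$, on $T$ and on the method, but not on the solution or the mesh.**

We multiply each $\varphi$ by a smooth cutoff function, leaving $F$ and its models unchanged at development points near $K$. This does not affect the methods below for small steps. We may thus assume that all $\varphi$ are defined on $\mathbb R$ with compact support. Then $F$ is globally Lipschitz continuous, and our solutions extend with a uniform bound to $(-1,T+1)$. Moreover, each variable is a continuous selection of the finitely many $C^{r,1}$ functions on $\mathbb R^n$ obtained by replacing every $|u|$ by $u$ or $-u$.

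Let $\check x,\hat x$ be two points and put $\check u=u(\check x)$, $\hat u=u(\hat x)$. Along the chord between them, the **secant model** $\tilde v=\tilde v(\check x,\hat x;\tau)$, $0\le\tau\le1$, starts from $\tilde x=(1-\tau)\check x+\tau\hat x$ and is propagated by

$$\tilde v=\alpha\tilde u+\beta\tilde w+\gamma,\qquad \tilde v=\varphi(\check u)+\varphi[\check u,\hat u]\,(\tilde u-\check u),\qquad \tilde v=|\tilde u|. \tag{2}$$

Here $\varphi[\cdot,\cdot]$ is the divided difference, which is the derivative if the nodes coincide. In the notation of [GHRS17] we have $\tilde F=\lozenge_{\check x}^{\hat x}F(\tilde x)$. A step $\hat x=\Psi_\eta(\check x)$ of the **generalized trapezoidal rule** is defined by

$$\hat x=\check x+\eta\,G(\check x,\hat x),\qquad G(\check x,\hat x)=\int_0^1\tilde F(\check x,\hat x;\tau)\,\mathrm d\tau .$$

By induction along (2), all $\tilde v$ are Lipschitz continuous in $(\check x,\hat x)$ on bounded sets, uniformly in $\tau$. Hence so is $G$. For $\check x$ in a bounded set and small $|\eta|$, Banach's fixed point theorem gives a unique $\hat x$ near $\check x$, and $\Psi_\eta-\mathrm{id}$ has a Lipschitz constant $\mathcal O(|\eta|)$. For $y$ near $\check x$, subtracting the defining equations gives

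$$\Psi_\eta(\check x)-y=R+\mathcal O(|\eta|\,\|R\|),\qquad R:=\check x+\eta\,G(\check x,y)-y. \tag{3}$$

The **tangent model** uses $\tilde v=\varphi(\mathring u)+\varphi'(\mathring u)(\tilde u-\mathring u)$ with $\mathring u=u\big((\check x+\hat x)/2\big)$ in place of the middle rule of (2). It leads in the same way to the **generalized midpoint rule** of [Gri13].

Either rule can be extrapolated in two ways. **Local extrapolation** advances the solution with the map

$$\tfrac43\,\Psi_{\eta/2}\circ\Psi_{\eta/2}-\tfrac13\,\Psi_\eta. \tag{4}$$

**Global extrapolation** performs two complete runs with constant steps $h/2$ and $h$ and combines their results with the weights $\frac43$ and $-\frac13$.

## 3 Summable Transition

A function $f$ has *right Peano derivatives* $f^{[0]}(t),\dots,f^{[r]}(t)$ at $t$ if

$$f(t+s)=\sum_{j=0}^r f^{[j]}(t)\frac{s^j}{j!}+o(s^r)\qquad\text{as }s\downarrow0 .$$

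As Taylor coefficients, they obey the usual chain rule for smooth outer functions. We write $\operatorname{Var}(f;I)$ for the pointwise total variation of $f$ on $I$.

Bounded variation of these derivatives is not preserved by the absolute value. For instance, subtract from $t^2/2$ a convex polygon that crosses it infinitely often. The difference has $f^{[2]}=1$, whereas $|f|^{[2]}$ alternates infinitely often between $1$ and $-1$. We therefore use a smaller class of functions, which records how the kinks arose. Let $J$ be a bounded open interval.

**Definition 3.1.** The class $\mathcal S_0(M)$ consists of the functions $f:J\to\mathbb R$ with $|f|\le M$ and Lipschitz constant at most $M$. For $r\ge1$, the class $\mathcal S_r(M)$ consists of the continuous selections of at most $M$ functions $g\in C^1(J)$ with

$$|g|\le M,\qquad g'\in\mathcal S_{r-1}(M).$$

We call these $g$ the **branches** and $M$ a **size** of $f$, and put $\mathcal S_r=\bigcup_M\mathcal S_r(M)$.

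We begin with a standard connectedness argument for continuous selections, cf. [Sch12, VZ89].

**Lemma 3.1.** *Let $f$ be a continuous selection of continuous functions $g_1,\dots,g_m$. Let $a<b$, $f(a)=g_\alpha(a)$ and $f(b)=g_\beta(b)$. Then there are distinct indices $\alpha=i_0,\dots,i_q=\beta$, with $q\ge0$, and points $s_1,\dots,s_q\in[a,b]$ such that $g_{i_{l-1}}(s_l)=g_{i_l}(s_l)$.*

*Proof.* The closed sets $A_i=\{t\in[a,b]:f(t)=g_i(t)\}$ cover the connected set $[a,b]$. So the intersection graph of the nonempty $A_i$ is connected. Take a shortest path from $A_\alpha$ to $A_\beta$. ∎

With $s_0=a$ and $s_{q+1}=b$, arbitrary functions $d_1,\dots,d_m$ satisfy

$$d_\beta(b)-d_\alpha(a)=\sum_{l=0}^q\big[d_{i_l}(s_{l+1})-d_{i_l}(s_l)\big]+\sum_{l=1}^q\big[d_{i_l}(s_l)-d_{i_{l-1}}(s_l)\big]. \tag{5}$$

**Lemma 3.2.** *The following hold for all $r\ge0$. The resulting sizes are bounded in terms of $r$, $\psi$, and the number and sizes of the given functions.*

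1. *Continuous selections of finitely many members of $\mathcal S_r$ belong to $\mathcal S_r$, and $\mathcal S_{r+1}\subset\mathcal S_r$.*
2. *If $f_1,\dots,f_l\in\mathcal S_r$ and $\psi:\mathbb R^l\to\mathbb R$ is a continuous selection of finitely many $C^{r,1}$ functions, then $\psi(f_1,\dots,f_l)\in\mathcal S_r$.*
3. *Every $f\in\mathcal S_r$ has right Peano derivatives up to order $r$ at every $t\in J$. For $r\ge1$ they all agree with those of one branch, which may depend on $t$. Moreover $|f|^{[j]}(t)=\pm f^{[j]}(t)$ for $j\le r$.*

*Proof.* 1. For $d_i=g_i$ the second sum in (5) vanishes. Hence a continuous selection of Lipschitz functions is Lipschitz, with at most the sum of their constants. This proves the first claim for $r=0$, and also $\mathcal S_1\subset\mathcal S_0$. For $r\ge1$ the first claim holds by definition, and the inclusion follows by induction.

2. By part 1 we may assume $\psi\in C^{r,1}$. The case $r=0$ is clear. For $r\ge1$ the composition is a continuous selection of the functions $\psi(g)$, where $g=(g_1,\dots,g_l)$ and $g_i$ is a branch of $f_i$. The derivative $\nabla\psi(g)\cdot g'$ is a $C^{r-1,1}$ function of $g$ and $g'$, whose components lie in $\mathcal S_{r-1}$. By induction it belongs to $\mathcal S_{r-1}$.

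3. The case $r=0$ is continuity. For $r\ge1$ each branch has an expansion at $t$, obtained by integrating that of its derivative. Choose $\delta>0$ so that branches with different Taylor polynomials of degree $r$ never meet in $(t,t+\delta)$. By Lemma 3.1, all branches that agree with $f$ somewhere in this interval have the same polynomial. It is therefore the Taylor polynomial of $f$. The same argument applies to $|f|$ as a selection of $f$ and $-f$. ∎

The next result is the main step. It bounds the variation together with a sum over approximate zeros, and the induction needs both statements.

**Proposition 3.3.** *Let $r\ge0$, $\kappa_r=\frac12 5^{-r}$ and $f\in\mathcal S_r(M)$. There is a constant $C$, depending only on $r$, $M$ and $J$, with the following properties.*

*(a) $|f^{[r]}|\le M$ and $\operatorname{Var}(f^{[r]};J)\le C$.*

*(b) Let $H>0$, and let $t_1<\dots<t_N$ be points of $J$ with gaps at least $H$ and*

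$$|f(t_k)|\le\kappa_rH^r\,|f^{[r]}(t_k)|\qquad\text{for all }k .$$

*Then $\sum_k|f^{[r]}(t_k)|\le C$. In particular, $\sum_{t:\,f(t)=0}|f^{[r]}(t)|\le C$.*

*Proof.* The last assertion follows from the one before, since any finite set of zeros is admissible for small $H$. The bound $|f^{[r]}|\le M$ follows inductively from Lemma 3.2(3).

For $r=0$, part (a) is clear and the condition in (b) forces $f(t_k)=0$. Let $r\ge1$ and assume the proposition for $r-1$ and all sizes.

*Step 1: functions $g\in C^1(J)$ with $g'\in\mathcal S_{r-1}$.* Put $d=g^{[r]}=(g')^{[r-1]}$. Then (a) holds by induction. For (b) let $V_k=\operatorname{Var}(d;[t_k,t_{k+1}])$. The index $N$ and the indices $k<N$ with $|d(t_k)|\le2V_k$ contribute at most $\sup|d|+2\operatorname{Var}(d;J)$ to the sum. For every other $k$ we have

$$\tfrac12|d(t_k)|\le|d(t)|\le\tfrac32|d(t_k)|\qquad\text{on }[t_k,t_{k+1}].$$

The mean value theorem gives $s_k\in(t_k,t_{k+1})$ with

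$$|g'(s_k)|\le\frac{|g(t_k)|+|g(t_{k+1})|}{H}\le\tfrac52\kappa_rH^{r-1}|d(t_k)|\le\kappa_{r-1}H^{r-1}|d(s_k)| .$$

The points $s_k$ with even $k$ have gaps at least $H$, and so do those with odd $k$. Applying (b) for $g'$ to these two families bounds $\sum|d(s_k)|$. Since $|d(t_k)|\le2|d(s_k)|$, this proves (b) for $g$.

*Step 2: continuous selections.* Let $f$ have the branches $g_1,\dots,g_m$. For (b), assign to each $t_k$ a branch as in Lemma 3.2(3). Then apply Step 1 to each branch and the points assigned to it.

For (a) let $a<b$, and choose such branches $g_\alpha$ at $a$ and $g_\beta$ at $b$. Identity (5) with $d_i=g_i^{[r]}$ gives

$$|f^{[r]}(b)-f^{[r]}(a)|\le\sum_i\operatorname{Var}\big(g_i^{[r]};[a,b]\big)+\sum_{i<i'}\ \sum_{\substack{t\in[a,b]\\ g_i(t)=g_{i'}(t)}}\big|(g_i-g_{i'})^{[r]}(t)\big| .$$

Sum this over the intervals of any finite partition. Each $t$ belongs to at most two of them, so

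$$\operatorname{Var}(f^{[r]};J)\le\sum_i\operatorname{Var}(g_i^{[r]};J)+2\sum_{i<i'}\ \sum_{t:\,g_i(t)=g_{i'}(t)}\big|(g_i-g_{i'})^{[r]}(t)\big| .$$

By Lemma 3.2(2), each difference $g_i-g_{i'}$ has its derivative in $\mathcal S_{r-1}$, with controlled size. Step 1 therefore bounds both sums. ∎

**Theorem 3.4 (Summable transition).** *Let $r\ge1$, and let $F:\mathbb R^n\to\mathbb R^n$ and $v:\mathbb R^n\to\mathbb R$ be continuous selections of finitely many $C^{r,1}$ functions. Let $\dot x=F(x)$ on $J$ with $\|x\|\le R$. Then the components of $x$ belong to $\mathcal S_{r+1}$, the function $v\circ x$ belongs to $\mathcal S_r$, and*

$$\operatorname{Var}(x^{[j]};J)\le C\qquad(0\le j\le r+1),$$

$$\operatorname{Var}\big((v\circ x)^{[j]};J\big)+\sum_{t:\,v(x(t))=0}\big|(v\circ x)^{[j]}(t)\big|\le C\qquad(0\le j\le r).$$

*The sizes and the constant $C$ depend only on $r$, $F$, $v$, $R$ and $J$.*

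*Proof.* The components of $x$ lie in $\mathcal S_0$. If they lie in $\mathcal S_j$ for some $j\le r$, then so do those of $\dot x=F(x)$, by Lemma 3.2(2). Hence the components of $x$ lie in $\mathcal S_{j+1}$, each with a single branch. After $r+1$ steps we reach $\mathcal S_{r+1}$. The remaining claims follow from Lemma 3.2 and Proposition 3.3. ∎

For $C^\infty$ selection functions, a solution may thus switch infinitely often, but the jumps of each of its right Peano derivatives are absolutely summable.

## 4 Convergence without Finite Transition

From now on $F$ is composite piecewise $C^{r,1}$ and $J=(-1,T+1)$. We abbreviate $v(x(t))$ by $v(t)$ for every variable $v$. Theorem 3.4 applies to all these functions.

### Summable errors

Fix $\rho\ge1$, depending only on the method. For $0<h\le1/(2\rho)$ consider any points $t_k\in[0,T]$, in increasing order with gaps at least $h/2$, and the windows

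$$W_k=[t_k-\rho h,\ t_k+\rho h].$$

Let $R_k$ be a quantity that may depend on further parameters, such as points of $W_k$. We write

$$R_k=\mathcal O_\Sigma(h^p)\qquad\text{if}\qquad\sum_k\sup\|R_k\|\le Ch^p,$$

where the supremum is over those parameters and $C$ is independent of $h$, the $t_k$ and the solution.

There are $\mathcal O(1/h)$ windows, so $\mathcal O(h^{p+1})$ implies $\mathcal O_\Sigma(h^p)$, which in turn implies $\mathcal O(h^p)$. Multiplication by $\mathcal O(h)$, or integration over part of $W_k$, raises $p$ by one. No point lies in more than $4\rho+1$ windows, so Theorem 3.4 gives

$$v^{[j]}(t)=v^{[j]}(t_k)+\mathcal O_\Sigma(1)\qquad(t\in W_k,\ j\le r). \tag{6}$$

A Lipschitz function is the integral of its right derivative. Hence

$$v(b)-v(a)=(b-a)\,v^{[1]}(t_k)+\mathcal O_\Sigma(h)\qquad(a,b\in W_k). \tag{7}$$

Both relations apply in particular to the components of $F(x(t))=\dot x(t)$.

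**Lemma 4.1.** *Let $\Theta_\eta$ be a one-step method such that $\Theta_\eta-\mathrm{id}$ has a Lipschitz constant $\mathcal O(\eta)$ on bounded sets. Suppose that $p\ge1$ and*

$$\Theta_\eta(x(t_k))-x(t_k+\eta)=\mathcal O_\Sigma(h^p)\qquad(0<\eta\le h).$$

*Then its global error is $\mathcal O(h^p)$ on every mesh with sufficiently small maximal step $h$.*

*Proof.* Let $h_l=2^{-l}h$ for $l\ge0$. The left endpoints of the steps with length in $(h_l/2,h_l]$ have gaps at least $h_l/2$. The norms of their local errors along the exact solution therefore sum to at most $Ch_l^p$. The sum over all steps is at most $2Ch^p$, and the discrete Gronwall inequality gives the claim. ∎

**Proposition 4.2.** *If $F$ is composite piecewise $C^{1,1}$, every Runge–Kutta method of classical order at least two has global error $\mathcal O(h^2)$. This includes the classical trapezoidal rule.*

*Proof.* Let $b_i$ be the weights and $c_i$ the nodes, and take $\rho\ge\max|c_i|$. Lipschitz continuity of $F$ gives the Lipschitz condition of Lemma 4.1. It also shows that the stages of a step from $x(t_k)$ equal $x(t_k+c_i\eta)+\mathcal O(h^2)$. The local error is thus

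$$\eta\sum_ib_i\,\dot x(t_k+c_i\eta)-\int_{t_k}^{t_k+\eta}\dot x\,\mathrm dt+\mathcal O(h^3).$$

By (7), $\dot x$ is affine on $W_k$ up to $\mathcal O_\Sigma(h)$. The quadrature formula is exact for affine functions, so the local error is $\mathcal O_\Sigma(h^2)$. ∎

The drop to first order described in [GHRS17, Sec. 4] therefore does not occur for composite right hand sides.

### Richardson Extrapolation

Extrapolation needs the leading term of the error. The following lemma carries such a term through an absolute value, provided that it is proportional to a derivative of the switching variable itself.

**Lemma 4.3.** *Let $1\le j\le r$, let $v=|u|$ be an instruction and let $\Lambda>0$ be fixed. If*

$$\tilde u=u(t)+\omega\,u^{[j]}(t_k)+\mathcal O_\Sigma(h^j)\qquad\text{with }t\in W_k,\ |\omega|\le\Lambda h^j,$$

*then*

$$|\tilde u|=v(t)+\omega\,v^{[j]}(t_k)+\mathcal O_\Sigma(h^j).$$

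*Proof.* Put $d_k=u^{[j]}(t_k)$. Since the absolute value is Lipschitz continuous, we may assume $\tilde u=u(t)+\omega d_k$. Call $k$ *critical* if there is an $s_k\in W_k$ with $|u(s_k)|\le\Lambda h^j|d_k|$.

If $k$ is not critical, then $u$ has a constant sign on $W_k$, and $\tilde u$ has the same sign. The asserted identity then holds without remainder. If $k$ is critical, the remainder is at most $2\Lambda h^j|d_k|$ by Lemma 3.2(3). It therefore suffices to show that

$$\sum_{k\text{ critical}}|d_k|\le C. \tag{8}$$

The indices with $|d_k|\le2\operatorname{Var}(u^{[j]};W_k)$ make a bounded contribution, because the windows have bounded overlap. The other critical indices satisfy

$$|d_k|\le2|u^{[j]}(s_k)|,\qquad |u(s_k)|\le2\Lambda h^j|u^{[j]}(s_k)| .$$

Choose an integer $q>4\rho$ with $\kappa_j(q/2-2\rho)^j\ge2\Lambda$, and split these indices into residue classes modulo $q$. Within a class, the points $s_k$ have gaps at least $H=(q/2-2\rho)h$ and satisfy the condition of Proposition 3.3(b) for $u\in\mathcal S_j$. This bounds the contribution of each of the $q$ classes. ∎

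**Lemma 4.4.** *Let $r\ge2$. For $a,b\in W_k$ and $\tau\in[0,1]$ put $t=a+\tau(b-a)$ and $\omega=\frac12(t-a)(b-t)$. Then every variable satisfies*

$$\tilde v(x(a),x(b);\tau)=v(t)+\omega\,v^{[2]}(t_k)+\mathcal O_\Sigma(h^2). \tag{9}$$

*Proof.* We use induction along the procedure. Integrating (7) for $\dot x$ shows that, on $W_k$, the solution equals its quadratic Taylor polynomial at $t_k$ up to $\mathcal O_\Sigma(h^2)$. For a quadratic, (9) is the exact error formula of linear interpolation. This settles the inputs. Affine instructions preserve (9), and absolute values preserve it by Lemma 4.3.

For $v=\varphi(u)$, Newton's interpolation formula turns (2) into

$$\tilde v-v(t)=\varphi[u(a),u(b),u(t)]\,\big(u(t)-u(a)\big)\big(u(b)-u(t)\big)+\varphi[u(a),u(b)]\,\big(\tilde u-u(t)\big).$$

Since $\varphi\in C^{2,1}$, the two divided differences equal $\frac12\varphi''(u(t_k))$ and $\varphi'(u(t_k))$ up to $\mathcal O(h)$. By (7),

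$$\big(u(t)-u(a)\big)\big(u(b)-u(t)\big)=2\omega\,u^{[1]}(t_k)^2+\mathcal O_\Sigma(h^2).$$

Together with the induction hypothesis this gives

$$\tilde v-v(t)=\omega\Big(\varphi''(u)\,(u^{[1]})^2+\varphi'(u)\,u^{[2]}\Big)(t_k)+\mathcal O_\Sigma(h^2).$$

By the chain rule, the coefficient of $\omega$ is $v^{[2]}(t_k)$. ∎

We state the main result for all finite combinations of the form

$$\Theta_\eta=\sum_ib_i\,\Psi_{\gamma_{i,l_i}\eta}\circ\dots\circ\Psi_{\gamma_{i,1}\eta} \tag{10}$$

whose real coefficients satisfy

$$\sum_ib_i=1,\qquad\sum_j\gamma_{i,j}=1\ \text{ for every }i,\qquad\sum_ib_i\sum_j\gamma_{i,j}^3=0. \tag{11}$$

Local extrapolation (4) is of this form, since $\frac43\cdot\frac28-\frac13=0$.

**Theorem 4.5.** *Let $F$ be composite piecewise $C^{2,1}$, and let $\Theta$ be built from the generalized trapezoidal rule as in (10) and (11). There are $C,\bar h>0$ with the following property. For every solution $x:[0,T]\to K$ of (1) and every mesh $0=t_0<\dots<t_N=T$ with maximal step $h\le\bar h$, the numerical solution $X_0=x_0$, $X_{k+1}=\Theta_{t_{k+1}-t_k}(X_k)$ satisfies*

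$$\max_k\|X_k-x(t_k)\|\le Ch^3 .$$

*Proof.* We verify the hypotheses of Lemma 4.1. Apply (9) to the components of $F$ and integrate over $\tau$. Since $\int_0^1\omega\,\mathrm d\tau=(b-a)^2/12$, we obtain for all $a,b\in W_k$

$$x(a)+(b-a)\,G(x(a),x(b))-x(b)=\frac{(b-a)^3}{12}\,x^{[3]}(t_k)+\mathcal O_\Sigma(h^3). \tag{12}$$

By (3), the local error $\Psi_{b-a}(x(a))-x(b)$ has the same expansion.

Choose $\rho$ so that all intermediate times of a step (10) from $t_k$ with $\eta\le h$ lie in $W_k$. Each substep differs from the identity by a map with Lipschitz constant $\mathcal O(h)$. It therefore changes an incoming error of size $\mathcal O(h^3)$ only by $\mathcal O(h^4)$. The errors of the substeps thus add up to

$$\Theta_\eta(x(t_k))-x(t_k+\eta)=\frac{\eta^3}{12}\,x^{[3]}(t_k)\sum_ib_i\sum_j\gamma_{i,j}^3+\mathcal O_\Sigma(h^3)=\mathcal O_\Sigma(h^3).$$

Finally, $\sum_ib_i=1$ implies that $\Theta_\eta-\mathrm{id}$ has a Lipschitz constant $\mathcal O(\eta)$. ∎

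### Remark on Geometric Integration

The final remarks of [GHRS17] ask whether the energy preservation lost in extrapolation can be restored. Theorem 4.5 covers the well known triple jump [Yos90; HLW06, Sec. II.4],

$$\Psi_{\gamma\eta}\circ\Psi_{(1-2\gamma)\eta}\circ\Psi_{\gamma\eta},\qquad\gamma=\frac1{2-2^{1/3}} .$$

This method is time reversible because $G(\check x,\hat x)=G(\hat x,\check x)$. If $F$ is Hamiltonian and is evaluated by affine instructions and absolute values alone, every substep is an average vector field step and conserves the energy [QM08, GHRS17]. On such systems the triple jump is therefore reversible, energy preserving and of order three along every trajectory.

## 5 Expansion of the Global Error

Global extrapolation relies on an expansion of the global error, which is classical for smooth $F$ [HNW93, Sec. II.8]. In our setting the leading term always exists, but the remainder depends on the time spent close to a kink without being on it. Put

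$$B(\varepsilon)=\{t\in[0,T]:\ 0<|u(t)|\le\varepsilon\text{ for some switching variable }u\},$$

and let $\lambda(\varepsilon)$ be its Lebesgue measure. These sets decrease to the empty set as $\varepsilon\downarrow0$, so $\lambda(\varepsilon)\to0$ for every solution.

The directional derivatives $\delta v=v'(x;e)$ start from $\delta x=e$ and are propagated by the chain rule. For $v=|u|$ this means $\delta v=\operatorname{sign}(u)\,\delta u$ if $u\ne0$, and $\delta v=|\delta u|$ if $u=0$. Hence $F'(x(t);e)$ is measurable in $t$, uniformly Lipschitz continuous in $e$, and zero for $e=0$. For $r\ge2$ the problem

$$\dot e=F'(x(t);e)+\tfrac1{12}x^{[3]}(t)\quad\text{a.e.},\qquad e(0)=0, \tag{13}$$

therefore has a unique Lipschitz continuous solution, with bounds independent of $x$.

**Theorem 5.1.** *Let $F$ be composite piecewise $C^{2,1}$. Let $X_k$ be computed by the generalized trapezoidal rule with a sufficiently small constant step $h=T/N$, and put $t_k=kh$. Then*

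$$\max_k\|X_k-x(t_k)-h^2e(t_k)\|\le C\big(h^3+h^2\lambda(Ch^2)\big).$$

*Consequently global extrapolation has error $o(h^2)$ for every fixed solution. If $\lambda(\varepsilon)=\mathcal O(\varepsilon^{1/m})$, its order is at least $\min(3,\,2+2/m)$.*

*Proof.* Put $y=x+h^2e$ and $t=t_k+\tau h$. Let $\tilde v^x$ and $\tilde v^y$ be the secant models at $\tau$ for the pairs $x(t_k),x(t_{k+1})$ and $y(t_k),y(t_{k+1})$. By (9) and the Lipschitz dependence on the endpoints, both lie within $C_0h^2$ of $v(t)$, for a constant $C_0$ common to all variables. Let $B=B(C_0h^2)$ and $\delta v(t)=v'(x(t);e(t))$. We claim that

$$\tilde v^y-\tilde v^x=h^2\,\delta v(t)+\mathcal O_\Sigma(h^2)\qquad\text{for }t\notin B. \tag{14}$$

For the inputs this holds because $e$ is Lipschitz continuous. Affine instructions preserve it.

For $v=\varphi(u)$ write (2) as

$$\tilde v=\varphi(\tilde u)+\varphi[\check u,\hat u,\tilde u]\,(\tilde u-\check u)(\hat u-\tilde u).$$

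Passing from $x$ to $y$ changes $\check u,\hat u,\tilde u$ by $\mathcal O(h^2)$. The divided difference is Lipschitz continuous and both linear factors are $\mathcal O(h)$, so the second term changes by $\mathcal O(h^3)$. The first changes by $\varphi'(u(t))(\tilde u^y-\tilde u^x)+\mathcal O(h^4)$. This gives (14).

For $v=|u|$ and $t\notin B$ there are two cases. If $|u(t)|>C_0h^2$, then $\tilde u^x$ and $\tilde u^y$ have the sign of $u(t)$, and (14) follows. If $u(t)=0$, then $k$ is critical in the sense of Lemma 4.3 with $j=2$. At such points (8) and (9) give $\tilde u^x=\mathcal O_\Sigma(h^2)$, and hence $|\tilde u^y|-|\tilde u^x|=h^2|\delta u(t)|+\mathcal O_\Sigma(h^2)$. This proves the claim.

For $t\in B$, both $\tilde v^y-\tilde v^x$ and $h^2\delta v(t)$ are $\mathcal O(h^2)$. Let $\lambda_k$ be the measure of $B\cap[t_k,t_{k+1}]$. Combining (12), (13) and (14), we find

$$y(t_k)+h\,G(y(t_k),y(t_{k+1}))-y(t_{k+1})=\frac{h^2}{12}\int_{t_k}^{t_{k+1}}\big(x^{[3]}(t_k)-x^{[3]}(t)\big)\,\mathrm dt+\mathcal O_\Sigma(h^3)+\mathcal O(h^2\lambda_k).$$

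The first term on the right is $\mathcal O_\Sigma(h^3)$ by (6). Now (3) and the discrete Gronwall inequality bound $X_k-y(t_k)$ as asserted. Global extrapolation cancels the term $h^2e$, which gives the remaining statements. ∎

## 6 Piecewise Polynomial Models

The higher order cases of Theorem 3.4 apply to the expansions of [STG20, GST21], which we use in the following form. Given $\check x$, put $\Delta^0v=v(\check x)$. For $j=1,\dots,p$ and $s\ge0$ start from

$$\Delta^jx(s)=\int_0^s\Delta^{j-1}F(\sigma)\,\mathrm d\sigma$$

and propagate through the three types of instructions by

$$\Delta^jv=\alpha\Delta^ju+\beta\Delta^jw,\qquad \Delta^jv=\frac1{j!}\frac{\mathrm d^j}{\mathrm d\varepsilon^j}\,\varphi\Big(\sum_{i\le j}\varepsilon^i\Delta^iu\Big)\Big|_{\varepsilon=0},\qquad \Delta^jv=|U_j|-|U_{j-1}|,$$

where $U_j=\sum_{i\le j}\Delta^iu$. All these functions are piecewise polynomial in $s$. The associated Taylor method of order $p$ is

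$$P_\eta(\check x)=\sum_{j=0}^p\Delta^jx(\eta).$$

**Theorem 6.1.** *Let $p\ge1$ and let $F$ be composite piecewise $C^{p,1}$. Then the locally extrapolated method*

$$\frac{2^p\,P_{\eta/2}\circ P_{\eta/2}-P_\eta}{2^p-1}$$

*has global error $\mathcal O(h^{p+1})$, uniformly over all solutions $x:[0,T]\to K$ and all meshes with sufficiently small maximal step $h$.*

*Proof.* Let $\check x=x(a)$ and $s\ge0$, with $a,a+s\in W_k$. We show for all variables and $0\le j\le p$ that

$$v(a+s)=\sum_{i\le j}\Delta^iv(s)+\mathcal O(h^{j+1}), \tag{15}$$

$$\Delta^jv(s)=\frac{s^j}{j!}\,v^{[j]}(t_k)+\mathcal O_\Sigma(h^j). \tag{16}$$

The first relation is the known approximation property of these expansions. The second is what extrapolation needs.

Both hold for $j=0$ by Lipschitz continuity. We use induction on $j$ and, for fixed $j$, along the procedure. For the inputs, integrate the relations of order $j-1$ for $F$. Affine instructions are clear.

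Let $v=\varphi(u)$. Since $\Delta^iu=\mathcal O(h^i)$, Taylor's theorem gives (15). By Faà di Bruno's formula, $\Delta^jv$ is a fixed linear combination of the terms

$$\varphi^{(l)}(u(a))\,\Delta^{i_1}u\cdots\Delta^{i_l}u,\qquad i_1,\dots,i_l\ge1,\quad i_1+\dots+i_l=j .$$

Insert (16) for each factor $\Delta^iu$ and replace $u(a)$ by $u(t_k)$. This changes the combination by $\mathcal O_\Sigma(h^j)$. By the chain rule the result is $s^jv^{[j]}(t_k)/j!$.

Let $v=|u|$. Then $\sum_{i\le j}\Delta^iv=|U_j|$, which gives (15). Moreover,

$$U_{j-1}=U_j-\Delta^ju=u(a+s)-\frac{s^j}{j!}\,u^{[j]}(t_k)+\mathcal O_\Sigma(h^j).$$

Lemma 4.3 yields the same expansion for $|U_{j-1}|$, with $v$ in place of $u$. Subtracting it from $|U_j|=v(a+s)+\mathcal O(h^{j+1})$ proves (16).

Integrating (15) and (16) for $F$ and $j=p$, we obtain

$$x(a+s)-P_s(x(a))=\frac{s^{p+1}}{(p+1)!}\,x^{[p+1]}(t_k)+\mathcal O_\Sigma(h^{p+1}).$$

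The recursion shows that every $\Delta^jF(s)$ is Lipschitz continuous in $\check x$ on bounded sets, uniformly for $s\le1$. So $P_\eta-\mathrm{id}$ has a Lipschitz constant $\mathcal O(\eta)$. As in Theorem 4.5, the errors of the substeps add, and the leading terms cancel because $2^p\cdot2(\eta/2)^{p+1}=\eta^{p+1}$. Lemma 4.1 completes the proof. ∎

## 7 Examples

The errors in both examples can be determined analytically.

### A Single Flat Contact

Let $m\ge4$ be even and $q\in\{2,3\}$. On $[0,2]$ consider

$$\dot s=1,\qquad\dot y=q\,s^{q-1},\qquad\dot w=\tfrac12(z+|z|),\qquad z=y-s^q-s^m, \tag{17}$$

with initial value $(-1,(-1)^q,0)$ and with the powers as elementary functions. The solution is $s=t-1$, $y=s^q$, $w=0$. Along it $z=-s^m$, so it meets the kink only at $t=1$ and has finite transition.

**Proposition 7.1.** *Use constant steps $h=2/N$. In each of the following cases, the error in $w(2)$ for (17) equals $(c+o(1))\,h^{2+2/m}$ with $c\neq0$:*

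*(a) $q=3$ and the generalized trapezoidal rule with global extrapolation;*

*(b) $q=2$ and the generalized midpoint rule with either local or global extrapolation.*

*Proof.* We first consider the rules without extrapolation. Both reproduce $s$ exactly.

In case (a) the second equation is integrated by the classical trapezoidal rule, so $y_k=s_k^3+h^2(1+s_k)/2$. The secant model of $z$ interpolates its nodal values linearly. Therefore

$$w_N=\int_{-1}^1\max\big(0,\ h^2a(s)-\ell_h(s)\big)\,\mathrm ds, \tag{18}$$

where $a(s)=(1+s)/2$ and $\ell_h$ is the piecewise linear interpolant of $s^m$.

In case (b) we have $y_k=s_k^2$. The chord of a parabola $s^2$ over a step lies $h^2/4$ above its tangent at the midpoint. Thus (18) holds with $a(s)=1/4$, where $\ell_h$ is now the tangent of $s^m$ at the midpoint of each step.

In both cases $|\ell_h(s)-s^m|\le Ch^2(|s|+h)^{m-2}$. The integrand in (18) therefore vanishes unless $|s|\le Ch^{2/m}$. Substituting $s=h^{2/m}\sigma$ and using dominated convergence gives

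$$w_N=(I+o(1))\,h^{2+2/m},\qquad I=\int_{\mathbb R}\max\big(0,\ a(0)-\sigma^m\big)\,\mathrm d\sigma>0 .$$

Global extrapolation produces the constant $c=\frac13(2^{-2/m}-1)\,I\ne0$. In case (b), $s$ and $y$ are exact for every step size and $w$ does not enter the right hand side. Hence local and global extrapolation coincide there. ∎

For (17) we have $\lambda(\varepsilon)=2\varepsilon^{1/m}$ when $\varepsilon\le1$, so the exponent in Theorem 5.1 is attained. Case (b) shows why the secant mode matters. The tangent model shifts $z$ by about $h^2/4$ near the contact, although $z^{[2]}$ vanishes there. Its error is thus not of the form required in Lemma 4.3.

Since $m$ is arbitrary, the composite piecewise $C^{2,1}$ problems as a class behave as follows, whether or not finite transition is assumed.

| | Local extrapolation | Global extrapolation |
|---|---|---|
| Generalized trapezoidal rule | $\mathcal O(h^3)$ | $o(h^2)$, but no order above two |
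| Generalized midpoint rule | no order above two | no order above two |

### A Hidden Excursion

The uniform bound in Theorem 4.5 cannot be improved for any method of the form (10). Consider

$$\dot s=1,\qquad\dot y=0,\qquad\dot w=\max(0,\,y-s^2)$$

with constant steps $h$. The development points of all substeps have their $s$-components in $s(0)+h(\Gamma+\mathbb Z)$, where $\Gamma$ is a finite set determined by the method. Choose an interval $(\theta-\delta,\theta+\delta)\subset(0,1)$ that avoids $\Gamma+\mathbb Z$, and start from $(-\theta h,\ \delta^2h^2,\ 0)$. These initial values stay in a fixed compact set.

At every development point $y-s^2\le0$. Its secant model is therefore nonpositive too, and the computed $w$ remains zero. The exact value after the first step is

$$\int_{-\delta h}^{\delta h}(\delta^2h^2-s^2)\,\mathrm ds=\tfrac43\,\delta^3h^3 .$$

## 8 Final Remarks

For $C^{2,1}$ elementary functions, the locally extrapolated generalized trapezoidal rule needs no hypothesis on the trajectory. For the other three variants in the table, finite transition does not suffice for third order.

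Our constants do not depend on the number of kinks that a solution meets. They are obtained by summing over all sign patterns of the procedure, however, and may be very large when it contains many absolute values. Computable bounds in the spirit of the Lipschitz constants of [GSL+17] would be useful for step size control. The proofs also use the continuity of $F$ in an essential way, through Lemma 3.1, so discontinuous right hand sides are not covered.
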